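# A Short Proof of the Near-Optimality Bound for SCIRL

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the guarantee of SCIRL, an inverse reinforcement learning algorithm due to Klein, Geist, Piot and Pietquin. Their theorem bounds the suboptimality of the expert under the learnt reward by a classification error and a policy evaluation error. We prove it in a few lines, with the same constants and no auxiliary lemma. The proof works directly with the gap between the optimal value and the expert's value. It uses neither the Bellman optimality operator nor the dynamics induced by the classifier. An example shows that the constants cannot be lowered.

## 1 Introduction

In inverse reinforcement learning (IRL), one observes an expert and looks for a reward that explains its choices. The SCIRL algorithm of Klein et al. [5] obtains this reward from a linear classifier whose features estimate the expert feature expectation (see Sec. 2.2). The main theorem of [5] states that the expert is nearly optimal for this reward when both the classifier and the estimate are accurate. The original proof reduces the value gap to a Bellman residual, splits this residual by inserting the policy of the classifier, and bounds each part by a separate argument.

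Here, the classifier only serves to sort the states into two groups. At a misclassified state there is nothing to prove, because the constant multiplying the classification error in the theorem already bounds the whole value gap. At any other state the expert action has the highest score, which controls one step of the gap. Summing over time gives the theorem (Sec. 3). We compare this argument with earlier ones in Sec. 4, and show in Sec. 5 that it loses nothing in the worst case.

## 2 Background and Notations

### 2.1 Markov Decision Processes

We keep the setting of [5]. The state space $\mathcal S$ and the action space $\mathcal A$ are finite, the reward $\mathcal R\in\mathbb R^{\mathcal S}$ depends on the state only, and $\gamma\in(0,1)$ is the discount factor. The transition matrices of an action $a$ and of a deterministic policy $\pi$ are $P_a$ and $P_\pi$. Inequalities between vectors are componentwise. The value and action-value functions of $\pi$ are

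$$v^\pi_{\mathcal R}=\sum_{t\ge0}\gamma^tP_\pi^t\mathcal R=\mathcal R+\gamma P_\pi v^\pi_{\mathcal R},\qquad Q^\pi_{\mathcal R}(s,a)=\mathcal R(s)+\gamma[P_av^\pi_{\mathcal R}](s).\tag{1}$$

In particular, $Q^\pi_{\mathcal R}(s,\pi(s))=v^\pi_{\mathcal R}(s)$. We write $\pi^*$ for an optimal policy and $v^*_{\mathcal R}$ for its value, so that $v^*_{\mathcal R}\ge v^\pi_{\mathcal R}$ for every $\pi$.

The expert follows a deterministic policy $\pi_E$, and $\rho_E$ is a stationary distribution of $P_{\pi_E}$. The concentration coefficient [7] is

$$C_f=(1-\gamma)\sum_{t\ge0}\gamma^tc(t),\qquad c(t)=\max_{\pi_1,\dots,\pi_t,\;s\in\mathcal S}\frac{(\rho_E^\top P_{\pi_1}\cdots P_{\pi_t})(s)}{\rho_E(s)},$$

with $0/0=0$. The upper bound below is vacuous if $C_f=\infty$, so we take $C_f$ finite. By definition, $\rho_E^\top P_\pi^t\le c(t)\rho_E^\top$ for every policy $\pi$.

### 2.2 The SCIRL Algorithm

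Given features $\phi:\mathcal S\to\mathbb R^p$, consider the rewards $\mathcal R_\theta=\theta^\top\phi$. The expert feature expectation $\mu^{\pi_E}$ has components $\mu_i^{\pi_E}=Q^{\pi_E}_{\phi_i}$, so that $Q^{\pi_E}_{\mathcal R_\theta}=\theta^\top\mu^{\pi_E}$ by linearity. SCIRL takes an estimate $\hat\mu^{\pi_E}$ and fits the score $\theta^\top\hat\mu^{\pi_E}(s,a)$ to examples of expert decisions. It returns $\mathcal R_{\theta_c}$, where $\theta_c$ is the fitted parameter.

With $\epsilon_Q=\theta_c^\top(\hat\mu^{\pi_E}-\mu^{\pi_E})$, the fitted score equals $Q^{\pi_E}_{\mathcal R_{\theta_c}}+\epsilon_Q$. The classifier therefore predicts

$$\pi_c(s)\in\operatorname*{argmax}_{a\in\mathcal A}\Big(Q^{\pi_E}_{\mathcal R_{\theta_c}}(s,a)+\epsilon_Q(s,a)\Big),\tag{2}$$

ties being broken in any way. Let $B=\{s:\pi_c(s)\ne\pi_E(s)\}$ be the set of misclassified states, and let $\omega(s)=\max_a\epsilon_Q(s,a)-\min_a\epsilon_Q(s,a)$. The two errors considered in [5] are

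$$\epsilon_c=\rho_E(B)\qquad\text{and}\qquad\bar\epsilon_Q=\rho_E^\top\omega .$$

## 3 Near-Optimality of the Expert

### 3.1 Analysis

The following statement is Theorem 1 of [5]. Its proof relies only on the definitions of Sec. 2.

**Theorem 1.** *The reward $\mathcal R_{\theta_c}$ returned by SCIRL satisfies*

$$0\le\mathbb E_{s\sim\rho_E}\big[v^*_{\mathcal R_{\theta_c}}(s)-v^{\pi_E}_{\mathcal R_{\theta_c}}(s)\big]\le\frac{C_f}{1-\gamma}\left(\bar\epsilon_Q+\epsilon_c\frac{2\gamma\|\mathcal R_{\theta_c}\|_\infty}{1-\gamma}\right).$$

*Proof.* Write $\mathcal R=\mathcal R_{\theta_c}$ and drop it from the subscripts. Put $\Delta=v^*-v^{\pi_E}$, $P=P_{\pi^*}$ and $K=2\gamma\|\mathcal R\|_\infty/(1-\gamma)$. We have $\Delta\ge0$ by optimality. We also have $\Delta\le K$, since two trajectories from the same state share their first reward, and their later rewards differ by at most $2\|\mathcal R\|_\infty$ per step.

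Let $b$ equal $K$ on $B$ and $\omega$ elsewhere. We claim that

$$\Delta\le b+\gamma P\Delta.\tag{3}$$

On $B$, this follows from $0\le\Delta\le K$. For $s\notin B$, the action $\pi_E(s)$ attains the maximum in Eq. (2). Since $v^*-\gamma Pv^*=\mathcal R$, we get

$$[\Delta-\gamma P\Delta](s)=Q^{\pi_E}(s,\pi^*(s))-Q^{\pi_E}(s,\pi_E(s))\le\epsilon_Q(s,\pi_E(s))-\epsilon_Q(s,\pi^*(s))\le\omega(s),$$

which proves the claim. Now iterate Eq. (3). The remainder $\gamma^nP^n\Delta$ tends to zero and $b\ge0$, so

$$0\le\rho_E^\top\Delta\le\sum_{t\ge0}\gamma^t\rho_E^\top P^tb\le\sum_{t\ge0}\gamma^tc(t)\,\rho_E^\top b\le\frac{C_f}{1-\gamma}\,(\bar\epsilon_Q+\epsilon_cK).\qquad\square$$

### 3.2 Consequences

The proof gives slightly more than the statement. As $b$ involves $\omega$ only outside $B$, one may replace $\bar\epsilon_Q$ by $\sum_{s\notin B}\rho_E(s)\omega(s)$. Thus each state contributes to only one of the two error terms.

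A trajectory also needs to pay for only one misclassification. Indeed, Eq. (3) remains true when the rows of $P$ indexed by $B$ are set to zero. Let $(S_t)$ follow $\pi^*$ and let $\tau\ge0$ be the time of its first visit to $B$, with $\gamma^\infty=0$. Iterating the modified inequality gives, for every state $s$,

$$\Delta(s)\le\mathbb E\Big[\sum_{0\le t<\tau}\gamma^t\omega(S_t)+\gamma^\tau K\;\Big|\;S_0=s\Big].$$

Finally, if $\epsilon_c=\bar\epsilon_Q=0$, then $v^{\pi_E}=v^*$ on the support of $\rho_E$. A comment following the theorem in [5] adds that the expert is then the unique optimal policy. This is not part of the theorem and requires a further assumption, since two actions may have identical transitions.

## 4 Related Works

The closest work is the original proof [5], which has three stages.

1. The value gap is bounded by the residual $T^*v^{\pi_E}-v^{\pi_E}$, where $T^*$ is the Bellman optimality operator. This uses a lemma of Munos [7].
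2. The residual is split by inserting the Bellman operator $T^{\pi_c}$ of the classifier, and $T^*v^{\pi_E}-T^{\pi_c}v^{\pi_E}$ is bounded using the greediness of $\pi_c$.
3. The remaining term $T^{\pi_c}v^{\pi_E}-v^{\pi_E}$ is bounded by expressing $P_{\pi_c}$ as a perturbation of $P_{\pi_E}$, through a diagonal indicator matrix.

The first stage can be shortened with known tools. It follows from the performance difference lemma of Kakade and Langford [3]; see [10, Lemma 1] for a matrix form and [2, Theorem 3] for the resulting residual bound. This substitution leaves the other two stages in place, and gives the simplest earlier route that we know. SCIRL is also treated in [1, 4], and a companion algorithm is analysed in [6]; our comparison does not extend to the full texts of these three works.

The proof of Sec. 3.1 removes both the reduction to the residual and its decomposition. Greediness is used only where $\pi_c=\pi_E$, so it compares the optimal action with the expert action directly. The third stage then has no purpose: we never ask which wrong action the classifier picks, or where that action leads. Only the elementary bound $\Delta\le K$ is needed in its place.

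The individual ingredients are classical. The expression of $\Delta-\gamma P\Delta$ as a difference of action-values is the one-step form of the performance difference lemma [3]. The change of measure by $c(t)$ comes from [7], and the comparison of two perturbed scores is the one applied to $\pi_c$ in [5]. Charging the worst possible cost after a first mistake is the idea behind Ross and Bagnell's analysis of supervised imitation [8]; see also [9, Theorem 2.2], where each mistake is charged a bounded amount. Those results evaluate the learnt policy under the true cost. Our contribution is to apply this case distinction to the expert's value gap under the learnt reward.

## 5 A Worst-Case Example

This section is not needed for the proof. It shows that, for any $\gamma\in(0,1)$ and any prescribed $C_f>1$, neither coefficient in Th. 1 can be reduced. Like the theorem, it puts no restriction on how $\theta_c$ is trained.

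Fix a real $m>1$ and an integer $n\ge2$. The states are $x,y,z$ and $1,\dots,n-1$. There are two actions, $a_E$ and $a'$, and the expert always plays $a_E$.

- Under $a_E$, both $x$ and $y$ lead to $1$, and $i$ leads to $i+1$ for $i<n-1$. State $n-1$ leads to $x$ with probability $1/m$ and to $y$ otherwise. State $z$ is absorbing.
- Action $a'$ has the same effects, except that it surely leads from $n-1$ to $x$ and from $x$ to $z$.

Take $\theta_c=1$ and a single feature, equal to $1$ at $z$ and to $-1$ elsewhere. Then $K=2\gamma/(1-\gamma)$. With $q=(1-1/m)/n$, we use the stationary distribution

$$\rho_E(i)=q,\qquad\rho_E(x)=q/m,\qquad\rho_E(y)=q-q/m,\qquad\rho_E(z)=1/m.$$

We first compute $C_f$. For a distribution $\nu$, consider the conditions $\nu(i)\le q$ for all $i$, $\nu(x)+\nu(y)\le q$ and $\nu(y)\le\rho_E(y)$. They hold for $\rho_E$, are preserved by one step of any policy, and imply $\nu\le m\rho_E$. Hence $c(t)\le m$. For $t\ge1$, following the expert for $t-1$ steps and then playing $a'$ puts mass $q=m\rho_E(x)$ on $x$. Thus $c(0)=1$ and $c(t)=m$ for $t\ge1$. So $C_f=1-\gamma+\gamma m$, which does not depend on $n$ and can take any value above $1$.

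Next, we compute the errors. The expert's value is $1/(1-\gamma)$ at $z$ and $-1/(1-\gamma)$ elsewhere. The two actions therefore have equal action-values except at $x$, where $a'$ is better by $K$. Break ties in favour of $a_E$ and consider two estimates.

- If $\hat\mu^{\pi_E}$ is exact, then $\epsilon_c=\rho_E(x)$ and $\bar\epsilon_Q=0$.
- If $\hat\mu^{\pi_E}$ is too low by $K$ at $(x,a')$ and exact elsewhere, then $\epsilon_c=0$ and $\bar\epsilon_Q=K\rho_E(x)$.

In both cases the upper bound of Th. 1 equals $K\rho_E(x)\sum_{t\ge0}\gamma^tc(t)$.

On the other hand, always playing $a'$ gains $K$ over the expert from $x$, and gains $\gamma^tK$ from state $n-t$ for $1\le t<n$. Since $\Delta\ge0$ at the remaining states,

$$\rho_E^\top\Delta\ge K\rho_E(x)+Kq\sum_{t=1}^{n-1}\gamma^t=K\rho_E(x)\sum_{t=0}^{n-1}\gamma^tc(t).$$

In both cases, the ratio of the true gap to the bound tends to $1$ as $n\to\infty$.

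## 6 Conclusion

We have derived the guarantee of SCIRL from a single one-step inequality on the value gap, checked separately on misclassified and correctly classified states. The argument keeps the original constants, which are optimal at this level of generality. Lowering them would require more information, for example on the margin of the classifier or on the mixing of the expert's chain.
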